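\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Rg}{R_N^{\mathrm{glob}}}

\begin{document}

\title{Prior-Independent Measurements for Pure-State Prediction: A Sharp High-Dimensional Threshold and Logarithmic-Overhead Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The highest-weight covariant POVM is optimal for predicting a Haar-random pure state under relative-entropy loss. We ask how much better a measurement can do when it is adapted to another prior. Let the dimension \(d\) tend to infinity, let \(N\ge n\ge\sqrt d\), and put
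\[
 N_*=(d-1)\bigl[(1+x)^{1+x}x^{-x}-1\bigr],\qquad x=n/(d-1).
\]
If \(\limsup N/N_*<1\), then for every POVM on \(N\) copies there is a prior under which its Bayes risk is asymptotically at least the Haar optimum, while an adapted POVM on only \(n\) copies has exponentially smaller risk. If \(\liminf N/N_*>1\), the worst-case regret of the highest-weight POVM is asymptotically a fraction strictly below one of the Haar optimum. The threshold is \(N_*\sim en\) for \(n\gg d\) and \(N_*\sim n\log(d/n)\) for \(n\ll d\). We also prove a comparison for all \(n\) and \(d\). For \(0<\varepsilon\le1\) and \(L\ge1\), the mean infidelity of any collective estimator on \(n\) copies can be matched at every pure state, within a factor \(1+\varepsilon\) and an additive term \(e^{-L}d/n\), by processing the outcome of the highest-weight POVM on \(O(Ln/\varepsilon^2)\) copies. One-copy Haar measurements have the same property. No fixed measurement has it with \(Ln\) copies for all \(n\) and \(d\).
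\end{abstract}

\section{Introduction}

Prior knowledge about a quantum state can enter an experiment at two points: when the measurement is chosen and when the data are processed. Ignoring it at the first point is attractive, because the recorded data can then be used with any model. The cost of doing so is the subject of this paper.

We work in the prediction problem of Hayashi, Dasgupta, and Warsi \cite{HDW}. After \(N\) copies of a pure state in dimension \(d\) have been measured, a density operator is announced for a further copy and is scored by quantum relative entropy. For a given measurement the posterior mean is the best announcement \cite{TK}. Under the Haar prior, \cite{HDW} proves that the highest-weight POVM \(\Pi_N\), known from fidelity estimation \cite{MP,Hayashi98}, is the best measurement, and computes its risk \(\Rg\). Nonuniform priors are left open there. Since \(\Pi_N\) is minimax, its Bayes risk is at most \(\Rg\) under every prior. This does not tell us how it compares with a measurement designed for that prior.

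For regular parametric models, the usual comparison is through Fisher information. The covariant measurement has half of the quantum Fisher information in every direction (see \cite{Hayashi98,Li}), which suggests that doubling the number of copies compensates for ignoring the model. We show that this fails for general priors.

Our first result locates a sharp threshold. Write \(g(x)=(1+x)\log(1+x)-x\log x\) and
\begin{equation}
 N_*(n)=(d-1)\bigl(e^{g(n/(d-1))}-1\bigr),
 \label{eq:Nstar}
\end{equation}
and let \(d\to\infty\) with \(N\ge n\ge\sqrt d\). When \(N\) is below \(N_*(n)\) by a constant factor, every POVM on \(N\) copies has risk at least \((1-o(1))\Rg\) under some prior for which \(n\) copies suffice to reach risk \(o(\Rg)\). When \(N\) is above \(N_*(n)\) by a constant factor, no such prior exists for \(\Pi_N\) (Theorem~\ref{thm:threshold}). For \(n\gg d\), the critical ratio \(N/n\) is Euler's number \(e\).

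Our second result has no asymptotic assumption. Let \(0<\varepsilon\le1\) and \(L\ge1\). Given any estimator on \(n\) copies with mean infidelity \(\cE_\phi\) at the state \(\phi\), we construct from the outcome of \(\Pi_N\), with \(N=O(Ln/\varepsilon^2)\), an estimator whose mean infidelity is at most
\[
 (1+\varepsilon)\cE_\phi+e^{-L}d/n\qquad\text{for every }\phi
\]
(Theorem~\ref{thm:simulation}). This covers all priors and all families of pure states at once, and the first result shows that the linear dependence on \(L\) is necessary. The theorem also applies to the product Haar measurement studied in \cite{WDH}. For large \(n\), a relative-entropy version holds with an additional factor \(1+L/\log n\) and a correspondingly larger additive term.

Several earlier ideas enter the proofs. Formula \eqref{eq:Nstar} equates the Holevo capacity \(g(x)\) of a bosonic mode with the heterodyne capacity \(\log(1+x)\) at a larger energy; the gap of one nat between them is well known \cite{GGLMSY}. Our priors are random codes decoded as in \cite{HJSWW}. That a random code above capacity imitates its generating distribution is familiar from channel resolvability \cite{HV} and from Gaussian estimation \cite{MGS}. Here we need this for every POVM, with a relative error in the risk, and we need a converse for every prior. The former follows from the outcome-wise bound of \cite{HDW} and the Lieb--Solovej inequality \cite{LS}. The latter uses an analogue of Brown's relation between Bayes risk and Fisher information \cite{Brown}.

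The closest precedent that we know for the second result is the argument of Huang, Kueng, and Preskill \cite{HKP21}; see also \cite{Zhao}. They bound a global packing number by Holevo's theorem and then select a point of the packing with simple measurements. The resulting comparison concerns worst-case errors, and its overhead contains the inverse accuracy. We obtain a pointwise comparison with logarithmic overhead by using local packings, in the manner of Le Cam and Birg\'e \cite{LeCam,Birge}, followed by exponential weighting \cite{Zhang}. The reference distribution for the weighting is produced by running the competing measurement on a thermal state.

Section~\ref{sec:setting} defines the risks and the regret. Section~\ref{sec:tools} collects entropy estimates. Section~\ref{sec:threshold} proves the threshold theorem, and Section~\ref{sec:simulation} proves the pointwise comparison. Section~\ref{sec:discussion} describes what remains open.

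\section{Bayesian Prediction under an Arbitrary Prior}
\label{sec:setting}

This section fixes the notation, summarized in Table~\ref{tab:notation}, and relates the two losses used below. Logarithms are natural, \(d\ge2\), and decision rules may be randomized. We write \(D\) for both classical and quantum relative entropy and \(S\) for the von Neumann entropy.

\begin{table}[t]
\centering
\caption{Notation.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
\(m\) & \(d-1\)\\
\(\rho_\phi\), \(\nu\) & Projector onto the ray \(\phi\); Haar probability measure on rays\\
\(s(\phi,\psi)\) & Trace distance \((1-|\langle\phi|\psi\rangle|^2)^{1/2}\)\\
\(\mathcal K_n\), \(D_n\) & \(\operatorname{Sym}^n(\mathbb C^d)\) and its dimension \(\binom{n+m}{m}\)\\
\(\Pi_N(d\psi)\) & Highest-weight POVM \(D_N\rho_\psi^{\otimes N}\nu(d\psi)\)\\
\(a_N\) & \(m/(N+d)\)\\
\(\eta(x)\) & \(x\log(m/x)-(1-x)\log(1-x)\)\\
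\(\Rg\) & Optimal Haar risk \(\eta(a_N)\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Risks and regret}

Let a POVM \(M\) on copies of \(\rho_\phi\) have outcome \(X\). For a density-matrix-valued rule \(\sigma\) and a ray-valued rule \(w\), put
\[
 R_\phi(M,\sigma)=\EE\, D(\rho_\phi\Vert\sigma(X)),\qquad
 \cE_\phi(M,w)=\EE\, s(\phi,w(X))^2 .
\]
We call \((M,w)\) an estimator. For a prior \(\pi\), let \(R_\pi(M)\) and \(\cE_\pi(M)\) be the \(\pi\)-averages of these risks, minimized over the rule. If \(\mu\) is the posterior mean of \(\rho_\phi\), then
\[
 R_\pi(M)=\EE\, S(\mu),\qquad \cE_\pi(M)=1-\EE\,\lambda_{\max}(\mu).
\]
Their infima over all POVMs on \(n\) copies are denoted by \(R_\pi^*(n)\) and \(\cE^*_\pi(n)\). For a POVM \(M\) on \(N\) copies, define the normalized regret
\begin{equation}
 \Gamma_n(M)=\sup_\pi\frac{R_\pi(M)-R^*_\pi(n)}{\Rg}.
\end{equation}
In this comparison both parties use the prior to process their data, but only the party with \(n\) copies uses it to choose the measurement. Point priors show that \(\Gamma_n(M)\ge0\).

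\subsection{The Haar benchmark}

We use the following results of \cite{HDW}. The outcome law of a POVM on \(N\) copies can be written as \(f_x(\phi)\,q(dx)\), where \(q\) is a probability measure and
\begin{equation}
 f_x(\phi)=D_N\Tr[E_x\rho_\phi^{\otimes N}]
 \label{eq:likelihood}
\end{equation}
for density operators \(E_x\) on \(\mathcal K_N\). The Haar posterior mean \(\mu_x=\int\rho_\phi f_x(\phi)\,\nu(d\phi)\) satisfies
\begin{equation}
 \mu_x\ge \frac{I}{N+d},\qquad S(\mu_x)\ge\Rg .
 \label{eq:outcomewise}
\end{equation}
Moreover, \(\Pi_N\) with the rule \((I+N\rho_\psi)/(N+d)\) has constant risk \(\Rg\). Hence
\begin{equation}
 R_\pi(\Pi_N)\le\Rg\quad\text{for all }\pi,\qquad \Gamma_n(\Pi_N)\le1 .
 \label{eq:trivial}
\end{equation}
We also use the standard facts that a ball \(\{s^2\le u\}\) has Haar measure \(u^m\), and that the outcome \(\psi\) of \(\Pi_N\) satisfies
\begin{equation}
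 s(\phi,\psi)^2\sim\mathrm{Beta}(m,N+1),\qquad
 \EE[\rho_\psi\mid\phi]=\frac{I+N\rho_\phi}{N+d}.
 \label{eq:hwlaw}
\end{equation}
In particular, \(\EE\, s^2=a_N\) and \(\EE\, s^4\le2a_N^2\).

\subsection{Relative entropy and infidelity}

Every density operator satisfies \(S(\mu)\le\eta(1-\lambda_{\max}(\mu))\). The function \(\eta\) is concave, and it is increasing on \([0,m/d]\). Jensen's inequality therefore gives
\begin{equation}
 R_\pi(M)\le\eta(\cE_\pi(M)).
 \label{eq:fano}
\end{equation}
Since \(0\le-(1-x)\log(1-x)\le x\), we have, for \(0<y\le1\),
\begin{equation}
 \log(N+d)\le\frac{\Rg}{a_N}\le1+\log(N+d),\qquad
 \frac{\eta(ya_N)}{\Rg}\le y+\frac{y\log(e/y)}{\log d}.
 \label{eq:etascale}
\end{equation}
A few additional copies allow a conversion in the direction opposite to \eqref{eq:fano}.

\begin{lemma}[From prediction to estimation]
\label{lem:convert}
For every procedure \((M,\sigma)\) on \(n\) copies there is an estimator \((M',w)\) on \(n+\lceil n/\log n\rceil\) copies such that
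\[
 \cE_\phi(M',w)\le\frac{1+o(1)}{\log n}\,R_\phi(M,\sigma)\qquad\text{for all }\phi .
\]
The term \(o(1)\) depends only on \(n\) and vanishes as \(n\to\infty\).
\end{lemma}

\begin{proof}
Put \(k=\lceil n/\log n\rceil\) and \(\theta=(\log n)^3/n\), and take \(n\) so large that \(\theta<1\). Run the procedure and condition on its output \(\sigma\). Let \(V\) be spanned by a top eigenvector of \(\sigma\) and by all eigenvectors with eigenvalue at least \(\theta\). Let \(r=\dim V\), let \(p\) be the squared norm of the component of \(\phi\) in \(V^\perp\), and let \(\ell=-\langle\phi|\log\sigma|\phi\rangle\). Then
\[
 \ell\ge p\log(1/\theta),\qquad \ell\ge1-\lambda_{\max}(\sigma)\ge(r-1)\theta .
\]
Test each of the \(k\) new copies for membership in \(V\). A number \(j\sim\mathrm{Bin}(k,1-p)\) of them pass. Apply the highest-weight POVM of \(V\) to these copies and report its outcome, which is a Haar-random ray of \(V\) if \(j=0\). The mean infidelity is
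\[
 p+(1-p)\,\EE\frac{r-1}{j+r}\le p+\frac{r-1}{k+1}
 \le\Bigl(\frac1{\log(1/\theta)}+\frac1{k\theta}\Bigr)\ell ,
\]
because \((1-p)\EE(j+1)^{-1}\le(k+1)^{-1}\). The last coefficient is \((1+o(1))/\log n\). Averaging over \(\sigma\) completes the proof.
\end{proof}

\section{Entropy Tools on the Symmetric Subspace}
\label{sec:tools}

The estimates of this section bound the information carried by \(n\) copies, the concentration of a likelihood, and the entropy of a distribution on rays.

\subsection{Thermal reference states and the critical copy number}

For a ray \(u\), let \(H_u=\sum_{j=1}^n(I-\rho_u)_j\) on \(\mathcal K_n\). For \(L>0\), put \(\tau_{u,L}=e^{-LH_u}/\Tr e^{-LH_u}\).

\begin{lemma}[Thermal bounds]
\label{lem:thermal}
Every state \(\omega\) on \(\mathcal K_n\) satisfies \(S(\omega)\le m\,g(\Tr[\omega H_u]/m)\). For \(L\ge1\),
\[
 D(\rho_\phi^{\otimes n}\Vert\tau_{u,L})\le Ln\,s(\phi,u)^2+2me^{-L}.
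\]
\end{lemma}

\begin{proof}
The eigenvalue \(j\in\{0,\dots,n\}\) of \(H_u\) has multiplicity \(\binom{j+m-1}{m-1}\). Thus \(\Tr e^{-LH_u}\le(1-e^{-L})^{-m}\), and
\[
 S(\omega)\le-\Tr[\omega\log\tau_{u,L}]\le L\Tr[\omega H_u]-m\log(1-e^{-L}).
\]
Minimizing over \(L\) gives the first claim. Taking \(\omega=\rho_\phi^{\otimes n}\) in the second inequality gives the other.
\end{proof}

Write \(G(x)=e^{g(x)}-1\), so that \(N_*(n)=mG(n/m)\). The function \(G\) is increasing, and
\[
 x<G(x)\le e(1+x),\qquad G(x)\sim x\log(1/x)\ \ (x\to0),\qquad G(x)\sim ex\ \ (x\to\infty).
\]
The ratio \(xG'(x)/G(x)\) tends to one at both ends and is therefore bounded. Consequently, changing \(n\) by a factor \(1+O(\varepsilon)\) changes \(N_*(n)\) by a factor \(1+O(\varepsilon)\), uniformly in \(n\) and \(d\). Stirling's formula gives
\begin{equation}
 D_n\ge\frac{e^{mg(n/m)}}{\sqrt{8m}}=\frac{(1+N_*(n)/m)^m}{\sqrt{8m}}.
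 \label{eq:stirling}
\end{equation}

\subsection{Concentration of the likelihood of an arbitrary effect}

Let \(E\) be a density operator on \(\mathcal K_k\), let \(f(\phi)=D_k\Tr[E\rho_\phi^{\otimes k}]\), and let \(f_0\) be the corresponding function for \(E=\rho_\psi^{\otimes k}\). Lieb and Solovej \cite{LS} proved that \(\int\Phi(f)\,d\nu\le\int\Phi(f_0)\,d\nu\) for every continuous convex \(\Phi\).

\begin{lemma}[Likelihood mass of a small set]
\label{lem:LS}
If \(0<u<1\) and \(\nu(A)\le u^m\), then
\[
 \int_Af\,d\nu\le\Pr\{\mathrm{Beta}(m,k+1)\le u\}.
\]
\end{lemma}

\begin{proof}
Put \(t=D_k(1-u)^k\). The set \(\{f_0\ge t\}\) is the ball \(\{s(\cdot,\psi)^2\le u\}\), so
\[
 \int_Af\,d\nu\le tu^m+\int(f-t)_+d\nu\le tu^m+\int(f_0-t)_+d\nu=\int_{\{f_0\ge t\}}f_0\,d\nu .
\]
Now use \eqref{eq:hwlaw}.
\end{proof}

\subsection{Entropy and Fisher information on projective space}

With the distance \(\arccos|\langle\phi|\psi\rangle|\), projective space has real dimension \(2m\) and Ricci tensor equal to \(2d\) times the metric. The logarithmic entropy--energy inequality \cite[Sec.~6.8]{BGL} therefore states that every smooth probability density \(Q\) satisfies
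\begin{equation}
 D(Q\nu\Vert\nu)\le m\log\Bigl(1+\frac{J(Q)}{4md}\Bigr),\qquad
 J(Q):=\int_{\{Q>0\}}|\nabla\log Q|^2Q\,d\nu .
 \label{eq:LSI}
\end{equation}
In the other direction, if \(\psi\) has law \(P\) and \(\bar u=\EE\, s(\psi,w)^2>0\) for a fixed ray \(w\), then
\begin{equation}
 D(P\Vert\nu)\ge m\log(1/\bar u)-1-\log m .
 \label{eq:RD}
\end{equation}
Indeed, \(\int e^{-ts^2}d\nu\le m!\,t^{-m}\), so the variational formula for relative entropy gives \(D(P\Vert\nu)\ge-t\bar u+m\log t-\log m!\). Take \(t=m/\bar u\) and use \(m!\le em(m/e)^m\).

\section{The Threshold over All Prior-Independent Measurements}
\label{sec:threshold}

We first construct the priors that give the lower bound. We then prove an inequality that restricts every prior, and show that the two meet at \(N_*\).

\subsection{A prior that a given measurement cannot use}

Let \(\phi_1,\dots,\phi_K\) be independent Haar-random rays, and let \(\pi\) be the uniform prior on them.

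\begin{proposition}[Risk of an arbitrary fixed POVM]
\label{prop:blind}
Fix a POVM \(M\) on \(N\) copies and \(0<u<1\). Put \(\theta=\Pr\{\mathrm{Beta}(m,N+2)\le u\}\). There is a random variable \(\Delta\ge0\), depending on \(\phi_1,\dots,\phi_K\), such that
\[
 R_\pi(M)\ge(1-\theta-\Delta)\Rg,\qquad \EE\Delta\le\frac d{\sqrt{Ku^m}} .
\]
\end{proposition}

\begin{proof}
Use the representation \eqref{eq:likelihood} and fix an outcome \(x\). The function \(f_x(\phi)\langle\phi|\mu_x^{-1}|\phi\rangle\) has Haar integral \(d\). Hence the set \(A_x\) on which it exceeds \(du^{-m}\) has measure at most \(u^m\).

For every vector \(v\ne0\), the probability density
\[
 f_x(\phi)\,|\langle v|\phi\rangle|^2/\langle v|\mu_x|v\rangle
\]
has the form required in Lemma~\ref{lem:LS} with \(k=N+1\). Its operator is the normalized compression of \(E_x\otimes|v\rangle\langle v|\) to \(\mathcal K_{N+1}\). The lemma therefore gives the operator inequality
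\[
 \int_{A_x}f_x(\phi)\rho_\phi\,\nu(d\phi)\le\theta\mu_x .
\]
Define
\[
 V_x(\phi)=\mathbf 1_{\{\phi\notin A_x\}}\,f_x(\phi)\,\mu_x^{-1/2}\rho_\phi\,\mu_x^{-1/2}.
\]
Then \(\int V_x\,d\nu\ge(1-\theta)I\) and \(\int\Tr V_x^2\,d\nu\le d^2u^{-m}\). Let \(\Delta_x\) be the Hilbert--Schmidt distance between \(K^{-1}\sum_jV_x(\phi_j)\) and its expectation. Independence gives \(\EE\Delta_x\le d/\sqrt{Ku^m}\), and by construction
\[
 \frac1K\sum_jf_x(\phi_j)\rho_{\phi_j}\ge(1-\theta-\Delta_x)_+\,\mu_x .
\]
For any rule \(\sigma\), the operator \(-\log\sigma(x)\) is nonnegative, and \(-\Tr[\mu_x\log\sigma(x)]\ge S(\mu_x)\ge\Rg\) by \eqref{eq:outcomewise}. Consequently,
\[
 \frac1K\sum_jf_x(\phi_j)\,D(\rho_{\phi_j}\Vert\sigma(x))\ge(1-\theta-\Delta_x)\Rg .
\]
Integrate with respect to \(q\) and put \(\Delta=\int\Delta_x\,q(dx)\).
\end{proof}

\subsection{A measurement adapted to the prior}

The square-root measurement identifies the state with high probability when \(K\ll D_n\). This is not sufficient by itself, because \(\Rg\) may be far smaller than the error probability. We reserve some copies to make the errors small in size as well.

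\begin{proposition}[Risk of an adapted POVM]
\label{prop:adapted}
If \(p:=K/D_{n_1}\le1\), then \(\EE\,\cE^*_\pi(n_1+n_2)\le6a_{n_2}\sqrt p\).
\end{proposition}

\begin{proof}
We follow \cite{HJSWW} for the first \(n_1\) copies. Let \(B\) be the Gram matrix of the vectors \(\phi_j^{\otimes n_1}\). The square-root measurement identifies \(j\) with probability \(((B^{1/2})_{jj})^2\). Since \(B^{1/2}\ge(3B-B^2)/2\), this probability is at least \(1-\sum_{i\ne j}|B_{ij}|^2\). The error probability, averaged over the rays, is thus at most \(p\).

Apply \(\Pi_{n_2}\) to the other copies, with outcome \(\psi\). Write \(a=a_{n_2}\) and \(Z=s(\phi,\psi)^2\). By \eqref{eq:hwlaw}, \(Z\) is independent of the rays and of the first outcome. Report the first guess if its squared distance from \(\psi\) is at most \(a/\sqrt p\), and report \(\psi\) otherwise.

If the guess is correct, the infidelity is \(Z\mathbf 1_{\{Z>a/\sqrt p\}}\), whose mean is at most \(\sqrt p\,\EE Z^2/a\le2a\sqrt p\). If it is wrong, the infidelity is at most \(2Z+2a/\sqrt p\). The total mean is at most \(2a\sqrt p+p(2a+2a/\sqrt p)\le6a\sqrt p\).
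\end{proof}

\subsection{A constraint on every prior}

Now let \(\pi\) be arbitrary and \(N\ge2\). Define \(y\in[0,1]\) and \(\xi\) by
\begin{equation}
 \cE_\pi(\Pi_N)=(1-y)a_N,\qquad \xi=2\bigl(\sqrt y+N^{-1/2}\bigr)^{2/3}.
 \label{eq:gain}
\end{equation}
Thus \(y\) is the fraction of the Haar infidelity that \(\Pi_N\) saves by using the prior.

\begin{lemma}[Small gain implies small Fisher information]
\label{lem:fisher}
The outcome density \(Q(\psi)=D_N\int|\langle\psi|\phi\rangle|^{2N}\pi(d\phi)\) satisfies \(J(Q)\le4mN\xi\).
\end{lemma}

\begin{proof}
Choose unit representatives and write \(\phi=\langle\psi|\phi\rangle(\psi+z)\) with \(z\perp\psi\). Put \(t=|\langle\psi|\phi\rangle|^2\) and \(t_0=\EE t=1-a_N\). Since \(|z|^2=(1-t)/t\), the law \eqref{eq:hwlaw} gives
\[
 \EE|z|^2=\frac mN,\qquad \EE|z|^4\le\frac{4m^2}{N^2},\qquad \operatorname{Var}t\le\frac{t_0^2}N .
\]
The gradient of \(\log|\langle\psi|\phi\rangle|^{2N}\) with respect to \(\psi\) is \(2Nz\). Hence \(J(Q)=4N^2\EE|\bar z|^2\), where \(\bar z=\EE[z\mid\psi]\).

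Put \(a=\EE[t\mid\psi]\) and \(b=\EE[tz\mid\psi]\). The posterior mean satisfies \(\mu\psi=a\psi+b\), so
\[
 \lambda_{\max}(\mu)\ge\frac{\langle\psi|\mu^2|\psi\rangle}{\langle\psi|\mu|\psi\rangle}=a+\frac{|b|^2}a .
\]
Averaging gives \(\EE[|b|^2/a]\le ya_N\), and Cauchy--Schwarz gives \(\EE|b|\le\sqrt{t_0ya_N}\). Since \(a_N/t_0\le m/N\),
\[
 \EE|\bar z|\le\frac{\EE|b|+\EE[\,|t-t_0|\,|z|\,]}{t_0}\le\sqrt{\frac mN}\,\bigl(\sqrt y+N^{-1/2}\bigr).
\]
Finally, H\"older's inequality gives \(\EE|\bar z|^2\le(\EE|\bar z|)^{2/3}(\EE|z|^4)^{1/3}\le\xi m/N\).
\end{proof}

A prior may be concentrated on a small region, in which case the total entropy of \(n\) copies is not the relevant quantity. The parameter \(k\) below localizes the comparison.

\begin{proposition}[Finite-sample constraint]
\label{prop:converse}
Suppose that some estimator on \(n\) copies has mean infidelity \(\cE\) under \(\pi\). Then, for every integer \(k\ge0\),
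\begin{equation}
 \log\frac{N+d}{m+N\cE}-\log\Bigl(1+\frac{\xi N+k}d\Bigr)-\frac{1+\log m}m
 \le g\Bigl(\frac n{k+d}\Bigl(1+\frac k{N+d}\Bigr)\Bigr).
 \label{eq:constraint}
\end{equation}
\end{proposition}

\begin{proof}
Draw \(\phi\) from \(\pi\). On separate copies, obtain the output \(W\) of the estimator and the outcome \(\psi\) of \(\Pi_N\). Given \(\psi\), draw a further ray \(U\) with Haar density \(D_k|\langle U|\psi\rangle|^{2k}\). Then \(W-\phi-\psi-U\) is a Markov chain, and \eqref{eq:hwlaw} gives
\[
 \EE\, s(\psi,W)^2=\frac{m+N\cE}{N+d},\qquad \EE\, s(\phi,U)^2=\frac{m+ka_N}{k+d}.
\]
We estimate the conditional mutual information \(I(W;\psi\mid U)\) from both sides. Data processing, Holevo's bound \cite{Holevo}, Lemma~\ref{lem:thermal}, and concavity of \(g\) give
\[
 I(W;\psi\mid U)\le I(W;\phi\mid U)\le\EE\, S\bigl(\EE[\rho_\phi^{\otimes n}\mid U]\bigr)
 \le m\,g\Bigl(\frac nm\,\EE\, s(\phi,U)^2\Bigr).
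\]
This is \(m\) times the right side of \eqref{eq:constraint}. On the other hand, convexity of relative entropy gives
\[
 I(W;\psi\mid U)=\EE D(P_{\psi|W,U}\Vert\nu)-\EE D(P_{\psi|U}\Vert\nu)
 \ge\EE D(P_{\psi|W}\Vert\nu)-\EE D(P_{\psi|U}\Vert\nu).
\]
By \eqref{eq:RD} and Jensen's inequality, the first term on the right is at least \(m\log\frac{N+d}{m+N\cE}-1-\log m\).

The density of \(P_{\psi|U}\) is proportional to \(Q(\psi)|\langle U|\psi\rangle|^{2k}\). Given \(\psi\), the logarithmic gradient of the second factor has mean zero by symmetry. Its mean square is \(4km\), by the calculation in Lemma~\ref{lem:fisher}. The mean Fisher information of \(P_{\psi|U}\) is therefore \(J(Q)+4km\le4m(\xi N+k)\). By \eqref{eq:LSI} and Jensen's inequality,
\[
 \EE D(P_{\psi|U}\Vert\nu)\le m\log\bigl(1+(\xi N+k)/d\bigr).
\]
Combining the three bounds proves \eqref{eq:constraint}.
\end{proof}

\subsection{The sharp threshold}

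\begin{theorem}[Threshold for prior-independent measurements]
\label{thm:threshold}
Let \(d\to\infty\), and let \(n\) and \(N\) depend on \(d\), with \(N\ge n\ge\sqrt d\).
\begin{enumerate}
\item[(a)] Suppose that \(\limsup N/N_*(n)<1\). There is \(c>0\) such that, for every sequence of POVMs \(M\) on \(N\) copies and all large \(d\), some finitely supported prior \(\pi\) satisfies
\[
 R_\pi(M)\ge(1-o(1))\Rg,\qquad R^*_\pi(n)\le e^{-c\min\{n,d\}}\Rg .
\]
The same two inequalities hold with \(\cE\) in place of \(R\) and \(a_N\) in place of \(\Rg\). In particular, both \(\inf_M\Gamma_n(M)\) and \(\Gamma_n(\Pi_N)\) tend to one.
\item[(b)] Suppose that \(\liminf N/N_*(n)>1\). Then \(\limsup\Gamma_n(\Pi_N)<1\).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put \(n_2=\lceil\varepsilon n\rceil\) and \(n_1=n-n_2\), where \(\varepsilon>0\) is fixed and so small that \((1+2\varepsilon)N\le N_*(n_1)\) for all large \(d\). Choose
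\[
 u=\frac m{m+(1+\varepsilon)N},\qquad K=\lceil d^3u^{-m}\rceil .
\]
The number \(\theta\) in Proposition~\ref{prop:blind} is the probability that the ratio of independent gamma variables of shapes \(N+2\) and \(m\) is at least \((1+\varepsilon)N/m\). Hence \(\theta\to0\). Also \(\EE\Delta\le d^{-1/2}\). By \eqref{eq:stirling} and \(N\ge n\ge\sqrt d\), there is \(c_1>0\) such that, for large \(d\),
\[
 \log\frac{D_{n_1}}K\ge m\log\frac{m+(1+2\varepsilon)N}{m+(1+\varepsilon)N}-O(\log d)\ge c_1\min\{n,d\}.
\]
Since \(N\le N_*(n)\le e(n+d)\), we have \(a_{n_2}=O(a_N)\). Proposition~\ref{prop:adapted} and Markov's inequality now give one choice of the rays for which both
\[
 \Delta\le3d^{-1/2}\qquad\text{and}\qquad \cE^*_\pi(n)=O\bigl(e^{-c_1\min\{n,d\}/2}a_N\bigr).
\]
This proves the bounds on \(R_\pi(M)\) and \(\cE_\pi^*(n)\). The bounds on \(\cE_\pi(M)\) and \(R^*_\pi(n)\) follow from them by \eqref{eq:fano} and \eqref{eq:etascale}. The statement about regret follows from \eqref{eq:trivial}.

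(b) Increasing \(n\) can only increase \(\Gamma_n(\Pi_N)\), so we may assume that \(N/N_*(n)\) is bounded. Suppose that the claim fails. By \eqref{eq:trivial}, along a subsequence there are priors with
\[
 R_\pi(\Pi_N)=(1-o(1))\Rg,\qquad R^*_\pi(n)=o(\Rg).
\]
By \eqref{eq:fano} and \eqref{eq:etascale}, the first relation implies \(y\to0\) in \eqref{eq:gain}, and hence \(\xi\to0\). Since \(\log(N+d)=O(\log n)\), the second relation and Lemma~\ref{lem:convert} give an estimator on \(n'=(1+o(1))n\) copies with mean infidelity \(\cE=o(a_N)\). We apply \eqref{eq:constraint} to this estimator. After passing to a further subsequence, \(N/N_*(n')\to\kappa\in(1,\infty)\), and \(n/d\) is either bounded or tends to infinity.

Suppose first that \(n/d\) is bounded. Then \(N/m\) is bounded, and \(\log m=o(N)\). Taking \(k=0\) gives
\[
 \log(1+N/m)-o(N/m)\le g(n'/m)=\log(1+N_*(n')/m).
\]
As \(\kappa>1\), the first logarithm exceeds the second by at least a positive constant times \(N/m\). This is a contradiction.

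Suppose next that \(n/d\to\infty\). Then \(N/n'\to\kappa e\) and \(N\cE=o(m)\). Take \(k=\lfloor\delta N\rfloor\) with \(\delta>0\) fixed. In the limit, \eqref{eq:constraint} becomes
\[
 \log\frac1\delta\le g\Bigl(\frac{1+\delta}{\kappa e\delta}\Bigr).
\]
Since \(g(x)=1+\log x+O(1/x)\) as \(x\to\infty\), letting \(\delta\to0\) gives \(\log\kappa\le0\). This is again a contradiction.
\end{proof}

\begin{remark}[Equal numbers of copies]
The ratio \(G(x)/x\) is bounded away from one, so part (a) includes \(N=n\). In this case the elementary bound \(\Gamma_n(\Pi_n)\le1\) is asymptotically attained, and no other prior-independent measurement has asymptotically smaller regret.
\end{remark}

\section{Pointwise Simulation of an Arbitrary Measurement}
\label{sec:simulation}

We now fix an estimator on \(n\) copies and reproduce its risk from prior-independent data. A first stage matches its infidelity within a constant factor, and a second stage reduces that factor to \(1+\varepsilon\). The given measurement is used only to define the classical processing; it is never applied to the unknown state.

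\subsection{Two independent scores}

Fix the true ray \(\phi\) and abbreviate \(s_w=s(\phi,w)\). Call a random continuous real function \(F\) on rays a \emph{score of strength} \(\lambda\) if \(X(w)=F(w)-F(\phi)\) satisfies
\begin{equation}
 \EE X(w)\ge-\lambda s_w^2,\qquad
 \EE e^{\gamma X(w)}\le e^{-\gamma(1-8\gamma)\lambda s_w^2}
 \label{eq:score}
\end{equation}
for all \(w\) and all \(\gamma\) with \(1/\lambda\le\gamma\le1/16\).

\begin{lemma}[Scores from covariant measurements]
\label{lem:scores}
Let \(N\ge2\). From the outcome of either \(\Pi_N\) or \(\Pi_1^{\otimes N}\), one can generate two functions \(F_1,F_2\), without knowing \(\phi\), with the following property. For each \(\phi\) there is a random variable \(\Xi\) such that, conditionally on \(\Xi\), they are independent scores of strengths at least \(N/8\), except for values of \(\Xi\) of total probability at most \(2e^{-c_0N}\). Here \(c_0>0\) is an absolute constant.
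\end{lemma}

\begin{proof}
Let \(\psi\) be the outcome of \(\Pi_N\). Give it a uniform phase and an independent length whose square has the gamma law of shape \(N+d\). The resulting vector \(Y\in\mathbb C^d\) has density proportional to \(|\langle\phi|Y\rangle|^{2N}e^{-|Y|^2}\). Thus \(|\langle\phi|Y\rangle|^2\) has the gamma law of shape \(N+1\), and the component in \(\phi^\perp\) is an independent standard complex Gaussian vector.

Draw an independent standard complex Gaussian vector \(Z\in\mathbb C^d\), and put
\[
 Y_1=\frac{Y+Z}{\sqrt2},\qquad Y_2=\frac{Y-Z}{\sqrt2},\qquad F_i(w)=|\langle w|Y_i\rangle|^2 .
\]
Let \(\zeta_i=\langle\phi|Y_i\rangle\) and \(\Xi=(\zeta_1,\zeta_2)\). Given \(\Xi\), the components of \(Y_1\) and \(Y_2\) in \(\phi^\perp\) are independent standard Gaussians. Both \(|\zeta_i|^2\) are at least \(N/8\) unless \(|\langle\phi|Y\rangle|^2<9N/16\) or \(|\langle\phi|Z\rangle|^2>N/16\). These events have total probability at most \(2e^{-c_0N}\).

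Put \(\lambda=|\zeta_i|^2\) and \(s=s_w\). Conditionally, \(\langle w|Y_i\rangle\) is complex Gaussian with variance \(s^2\), and its mean has squared modulus \(\lambda(1-s^2)\). Hence \(\EE X(w)=-(\lambda-1)s^2\), and
\[
 \log\EE e^{\gamma X(w)}=-\log(1-\gamma s^2)-\frac{\gamma(1-\gamma)\lambda s^2}{1-\gamma s^2}
 \le-\gamma s^2\,\frac{(1-\gamma)\lambda-1}{1-\gamma s^2}\le-\gamma(1-2\gamma)\lambda s^2 ,
\]
where the last step uses \(\gamma\lambda\ge1\).

For \(\Pi_1^{\otimes N}\), take two disjoint groups of \(\lambda=\lfloor N/2\rfloor\) outcomes. On each group use the classical-shadow statistic \(F(w)=(d+1)\sum_j|\langle w|v_j\rangle|^2\) \cite{HKP20}. One outcome \(v\) contributes \(T=(d+1)\langle v|\rho_w-\rho_\phi|v\rangle\) to \(X(w)\), and \(\EE T=-s^2\) by \eqref{eq:hwlaw}. For \(w\ne\phi\), let \(P\) project onto the span of \(\phi\) and \(w\). Then \(|T|\le s(d+1)|Pv|^2\), and \(|Pv|^2\) has the law \(\mathrm{Beta}(3,d-2)\), or equals one if \(d=2\). Thus \(\EE|T|^k\le s^k(k+2)!/2\), and
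\[
 \EE e^{\gamma T}\le1-\gamma s^2+\sum_{k\ge2}\binom{k+2}2(\gamma s)^k\le1-\gamma(1-8\gamma)s^2 .
\]
Independence gives \eqref{eq:score}, with no conditioning needed.
\end{proof}

\subsection{A finite set associated with an arbitrary estimator}

An estimator cannot be accurate at too many well-separated states in a small region. The following lemma makes this precise at all locations and scales simultaneously.

\begin{lemma}[Local packing bound]
\label{lem:net}
Let \((M,w)\) be an estimator on \(n\) copies, with risk \(\cE_\phi\), and let \(\varepsilon_0>0\). There is a finite set \(\mathcal T\) of rays with the following properties.
\begin{enumerate}
\item[(i)] Distinct points of \(\mathcal T\) are at distance at least \(1/(2\sqrt n)\).
\item[(ii)] For every \(\phi\), some \(x\in\mathcal T\) satisfies \(s(\phi,x)^2\le36(\cE_\phi+\varepsilon_0)\).
\item[(iii)] For every \(\phi\) and \(L\ge1\),
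\[
 \log\sum_{x\in\mathcal T}e^{-18Ln\,s(\phi,x)^2}\le4de^{-L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(\delta(x)=(\cE_x+\varepsilon_0)^{1/2}\), and let \(B_x\) be the closed ball of radius \(2\delta(x)\) about \(x\). On input \(\rho_x^{\otimes n}\), the estimate lies in \(B_x\) with probability at least \(3/4\). Call a ray eligible if its ball is disjoint from the balls of all points selected so far. Repeatedly select an eligible ray at which \(\delta\) is at most twice its infimum over eligible rays.

If \(B_x\) and \(B_{x'}\) are disjoint, then \(\rho_x^{\otimes n}\) and \(\rho_{x'}^{\otimes n}\) have trace distance at least \(1/2\). This distance is at most \(\sqrt n\,s(x,x')\). This proves (i) and shows, by compactness, that the selection stops.

Given \(\phi\), let \(x\) be the first selected point whose ball meets \(B_\phi\). Since \(\phi\) was eligible at that step, \(\delta(x)\le2\delta(\phi)\). Hence \(s(\phi,x)\le6\delta(\phi)\), which proves (ii).

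For (iii), let \(q_x\) be the probability that the estimate lies in \(B_x\) when the input is \(\tau_{\phi,L}\). Data processing for this binary event and Lemma~\ref{lem:thermal} give
\[
 \tfrac12\log(1/q_x)-\log2\le D(\rho_x^{\otimes n}\Vert\tau_{\phi,L})\le Lns_x^2+2me^{-L}.
\]
Since \(\sum_xq_x\le1\), it follows that \(\sum_xe^{-2Lns_x^2}\le4\exp(4me^{-L})\). By (i), at most one point has \(16ns_x^2<1\). Therefore
\[
 \sum_xe^{-18Lns_x^2}\le1+4e^{-L}\exp(4me^{-L})\le\exp(4de^{-L}).\qedhere
\]
\end{proof}

\subsection{Pointwise comparison of risks}

\begin{theorem}[Simulation with logarithmic overhead]
\label{thm:simulation}
There is an absolute constant \(C_0\) with the following property. Let \(d\ge2\), \(n\ge1\), \(0<\varepsilon\le1\), and \(L\ge1\), and let \(M_0\) be either \(\Pi_N\) or \(\Pi_1^{\otimes N}\).
\begin{enumerate}
\item[(a)] Suppose that \(N\ge C_0Ln/\varepsilon^2\). For every estimator \((M,w)\) on \(n\) copies there is a rule \(w'\) such that, for all \(\phi\),
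\begin{equation}
 \cE_\phi(M_0,w')\le(1+\varepsilon)\,\cE_\phi(M,w)+\frac dn\,e^{-L}.
 \label{eq:simulation}
\end{equation}
\item[(b)] Suppose that \(N\ge8C_0Ln/\varepsilon^2\) and \(n\ge n_0(\varepsilon)\), where \(n_0\) depends only on \(\varepsilon\). For every procedure \((M,\sigma)\) on \(n\) copies there is a rule \(\sigma'\) such that, for all \(\phi\),
\[
 R_\phi(M_0,\sigma')\le(1+\varepsilon)\Bigl(1+\frac L{\log n}\Bigr)R_\phi(M,\sigma)+(1+L+\log n)\frac dn\,e^{-L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put \(\varepsilon_0=de^{-L}/n\) and \(\gamma=\varepsilon/32\). Take \(F_1,F_2\) from Lemma~\ref{lem:scores} and \(\mathcal T\) from Lemma~\ref{lem:net}. Let \(U\) maximize \(F_1\) on \(\mathcal T\). Let \(Q_U\) be the output law of \((M,w)\) on the input \(\tau_{U,L}\). Our rule draws \(w'\) from the probability measure
\[
 \widehat P(dv)\ \propto\ e^{\gamma F_2(v)}\,Q_U(dv).
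\]

Fix \(\phi\), write \(\cE=\cE_\phi(M,w)\), and condition on a nonexceptional value of \(\Xi\). Let \(X_i=F_i-F_i(\phi)\). If \(C_0\) is large enough, the two strengths satisfy \(\lambda_1,\lambda_2\ge10^4Ln/\varepsilon^2\).

We first bound the error of \(U\). By \eqref{eq:score} with parameter \(1/16\),
\[
 \EE\exp\Bigl(\frac{X_1(x)+\lambda_1s_x^2/4}{16}\Bigr)\le e^{-\lambda_1s_x^2/64}\le e^{-18Lns_x^2}.
\]
Jensen's inequality and Lemma~\ref{lem:net}(iii) imply
\[
 \EE\max_{x\in\mathcal T}\bigl[X_1(x)+\lambda_1s_x^2/4\bigr]\le64de^{-L}.
\]
If \(x_0\) is the point supplied by Lemma~\ref{lem:net}(ii), then \(\EE X_1(U)\ge\EE X_1(x_0)\ge-\lambda_1s_{x_0}^2\). Consequently,
\begin{equation}
 \EE\, s_U^2\le4s_{x_0}^2+\frac{256de^{-L}}{\lambda_1}\le145(\cE+\varepsilon_0).
 \label{eq:stageone}
\end{equation}

Next condition also on \(U\), which is independent of \(F_2\). Let \(P_\phi\) be the output law of \((M,w)\) on \(\rho_\phi^{\otimes n}\), and put \(A=\gamma(1-8\gamma)\lambda_2\). Jensen's inequality gives
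\[
 A\int s_v^2\,\widehat P(dv)\le\log\int e^{\gamma X_2(v)+As_v^2}\,Q_U(dv)-\log\int e^{\gamma X_2}\,dQ_U .
\]
The first logarithm has nonpositive expectation by \eqref{eq:score}. The second logarithm is at least \(\gamma\int X_2\,dP_\phi-D(P_\phi\Vert Q_U)\), by the variational formula. Hence
\[
 A\,\EE[s_{w'}^2\mid U]\le\gamma\lambda_2\cE+D(P_\phi\Vert Q_U)\le\gamma\lambda_2\cE+Lns_U^2+2n\varepsilon_0 ,
\]
where the last step is data processing followed by Lemma~\ref{lem:thermal}. Averaging over \(U\) and using \eqref{eq:stageone}, we obtain
\[
 \EE\, s_{w'}^2\le\frac1{1-\varepsilon/4}\Bigl[\cE+\frac{147Ln}{\gamma\lambda_2}(\cE+\varepsilon_0)\Bigr]
 \le\Bigl(1+\frac\varepsilon3\Bigr)\Bigl[\cE+\frac\varepsilon2(\cE+\varepsilon_0)\Bigr]
 \le(1+\varepsilon)\cE+\frac23\varepsilon_0 .
\]
The exceptional values of \(\Xi\) add at most \(2e^{-c_0N}\). This is at most \(\varepsilon_0/3\) if \(C_0\) is large enough.

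(b) For \(n\ge n_0(\varepsilon)\), Lemma~\ref{lem:convert} gives an estimator on \(2n\) copies with risk at most \((1+\varepsilon/3)R_\phi(M,\sigma)/\log n\). Applying (a) with \(\varepsilon/2\) gives a rule \(w'\) with
\[
 \cE_\phi(M_0,w')\le(1+\varepsilon)\frac{R_\phi(M,\sigma)}{\log n}+\frac dn\,e^{-L}.
\]
Put \(b=e^{-L}/n\) and announce \(\sigma'=(\rho_{w'}+bI)/(1+bd)\). Its loss satisfies
\[
 D(\rho_\phi\Vert\sigma')\le bd+s_{w'}^2\log(1/b).
\]
Taking expectations proves the claim.
\end{proof}

\begin{corollary}[Necessity of the overhead]
\label{cor:necessary}
Fix \(L\ge1\) and \(C\ge1\), and put \(n=\lceil2e^{-L}d\rceil\) and \(N=\lfloor Ln\rfloor\). For all large \(d\), no POVM \(M_0\) on \(N\) copies has the property in Theorem~\ref{thm:simulation}(a), even if the factor \(1+\varepsilon\) in \eqref{eq:simulation} is replaced by \(C\).
\end{corollary}

\begin{proof}
With \(\alpha=2e^{-L}\), we have \(G(\alpha)\ge g(\alpha)\ge\alpha\log(e/\alpha)>L\alpha\). Theorem~\ref{thm:threshold}(a) therefore gives priors with \(\cE^*_\pi(n)\to0\) and
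\[
 \liminf\cE_\pi(M_0)\ge\frac1{1+2Le^{-L}}>\frac12 .
\]
Averaging \eqref{eq:simulation} over these priors would give \(\limsup\cE_\pi(M_0)\le1/2\).
\end{proof}

\begin{corollary}[Vanishing regret]
\label{cor:vanishing}
If \(N\ge d\) and \(N/n\to\infty\), then \(\Gamma_n(\Pi_N)\to0\). The dimension may be fixed or growing.
\end{corollary}

\begin{proof}
Fix \(\varepsilon\) and \(L\), and put \(\bar n=\lfloor\varepsilon^2N/(8C_0L)\rfloor\). Eventually \(\bar n\ge n\), so \(R^*_\pi(\bar n)\le R^*_\pi(n)\). By \eqref{eq:trivial}, only priors with \(R_\pi^*(n)\le\Rg\) can have positive regret. Also \(\Rg\ge d\log N/(4N)\) by \eqref{eq:etascale}. Theorem~\ref{thm:simulation}(b), applied with \(\bar n\) and averaged over \(\pi\), gives
\[
 \limsup\Gamma_n(\Pi_N)\le\varepsilon+32C_0\,\varepsilon^{-2}Le^{-L}.
\]
Let \(L\to\infty\) and then \(\varepsilon\to0\).
\end{proof}

\section{Discussion}
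\label{sec:discussion}

The Haar optimality of the highest-weight POVM does not extend to all priors, and no other fixed measurement repairs this. For \(n\gg d\gg1\), the worst-case regret against \(n\) optimally measured copies is the entire Haar risk until the number of copies reaches \(en\). Beyond that point the highest-weight POVM has strictly smaller regret, and its normalized regret tends to zero as \(N/n\) grows. It therefore attains the best threshold among all prior-independent measurements.

For infidelity, Theorem~\ref{thm:simulation} limits the advantage of any specialized collective measurement on any family of pure states. An additive error \(\delta\le d/(en)\) and a factor \(1+\varepsilon\) in the risk cost a factor \(O(\varepsilon^{-2}\log(d/(n\delta)))\) in copies. This is a statement about copies only. The decision rules need not be computationally efficient.

We have not determined the value of the regret above the threshold, or its sharp behavior in a fixed small dimension. The priors in Theorem~\ref{thm:threshold}(a) depend on the dimension, the numbers of copies, and the measurement, so they do not conflict with Fisher-information asymptotics for a fixed smooth model. Corollary~\ref{cor:necessary} establishes the order of the overhead in \(L\), but the best constant and the dependence on \(\varepsilon\) remain open.

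\begin{thebibliography}{99}
\bibitem{HDW} M. Hayashi, A. Dasgupta, and N. A. Warsi. Haar-Bayesian pure-state prediction under relative-entropy loss: Arbitrary-effect reduction and global optimality. arXiv:2609.10072, 2026.
\bibitem{TK} F. Tanaka and F. Komaki. Bayesian predictive density operators for exchangeable quantum-statistical models. \emph{Physical Review A}, 71:052323, 2005.
\bibitem{MP} S. Massar and S. Popescu. Optimal extraction of information from finite quantum ensembles. \emph{Physical Review Letters}, 74:1259--1263, 1995.
\bibitem{Hayashi98} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{Journal of Physics A}, 31:4633--4655, 1998.
\bibitem{Li} N. Li, C. Ferrie, J. A. Gross, A. Kalev, and C. M. Caves. Fisher-symmetric informationally complete measurements for pure states. \emph{Physical Review Letters}, 116:180402, 2016.
\bibitem{WDH} N. A. Warsi, A. Dasgupta, and M. Hayashi. Exact posterior prediction from product Haar measurements and a randomized-mesh maximum-likelihood bridge. arXiv:2610.00117, 2026.
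\bibitem{GGLMSY} V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, J. H. Shapiro, and H. P. Yuen. Classical capacity of the lossy bosonic channel: The exact solution. \emph{Physical Review Letters}, 92:027902, 2004.
\bibitem{HJSWW} P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and W. K. Wootters. Classical information capacity of a quantum channel. \emph{Physical Review A}, 54:1869--1876, 1996.
\bibitem{HV} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39:752--772, 1993.
\bibitem{MGS} N. Merhav, D. Guo, and S. Shamai. Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. \emph{IEEE Transactions on Information Theory}, 56:1400--1416, 2010.
\bibitem{LS} E. H. Lieb and J. P. Solovej. Proof of the Wehrl-type entropy conjecture for symmetric \(SU(N)\) coherent states. \emph{Communications in Mathematical Physics}, 348:567--578, 2016.
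\bibitem{Brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics}, 42:855--903, 1971.
\bibitem{HKP21} H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Physical Review Letters}, 126:190505, 2021.
\bibitem{Zhao} H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, and M. C. Caro. Learning quantum states and unitaries of bounded gate complexity. \emph{PRX Quantum}, 5:040306, 2024.
\bibitem{LeCam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1:38--53, 1973.
\bibitem{Birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65:181--237, 1983.
\bibitem{Zhang} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52:1307--1321, 2006.
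\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Holevo} A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Problems of Information Transmission}, 9:177--183, 1973.
\bibitem{HKP20} H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16:1050--1057, 2020.
\end{thebibliography}
\end{document}
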